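\documentclass[10pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem*{Def}{Definition}
\newtheorem{obs}[thm]{Remark}

\newcommand{\PI}[2]{\langle #1 , #2 \rangle}
\newcommand{\K}[2]{[\,#1 , #2\,]}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title[Regularization with Several Quadratic Constraints]{Regularization of Indefinite Interpolation Problems with Several Quadratic Constraints: Polylogarithmic Cost for Random Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

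\begin{abstract}
We study the minimization of an indefinite quadratic function on a Hilbert space under a fixed number $m$ of indefinite quadratic constraints, given an a priori bound for the norm of the solution. The operators are arbitrary, and the right-hand sides of the constraints are drawn from a bounded density. We prove that an expected number $O(\log^{2m+4}(1/\eps))$ of extremal eigenvalue problems for the regularized pencil reduces the problem, with error $\eps$ in the objective and in the constraints, to a subspace whose expected dimension obeys the same bound. For prescribed right-hand sides, a number of order $\eps^{-(m-1)/2}$ can be necessary. For random right-hand sides in $\RR^N$, with $Z\geq N$ nonzero coefficients, we obtain with high probability a global $\eps$-solution in $\min\{Z\eps^{-1/2},N^3\}$ operations, up to logarithmic factors. The exponents of $Z$, $N$ and $\eps$ do not depend on $m$.
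\end{abstract}

\maketitle

\section{Introduction}

Abstract splines in the sense of Atteia \cite{Att} minimize a Hilbert space seminorm under linear constraints. Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM1,GMM2} studied a Krein space version, with an indefinite objective and one indefinite quadratic constraint. In \cite{GMM1} they replace it by its Tikhonov regularization, and describe the admissible parameters by means of the Krein--\v{S}mul'jan theorem.

Here we allow several constraints. Let $T,V_1,\dots,V_m$ be bounded operators from a Hilbert space $\HH$ into Krein spaces, and let $z_i$ be a vector in the target space of $V_i$.

\begin{prob}\label{pb1}
Given the \emph{levels} $c=(c_1,\dots,c_m)\in\RR^m$,
\[
\text{minimize } \K{Tx}{Tx},\quad\text{subject to } \K{V_ix-z_i}{V_ix-z_i}=c_i,\quad i=1,\dots,m.
\]
\end{prob}

The regularized functionals are now
\begin{equation}\label{tik}
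\K{Tx}{Tx}+\sum_{i=1}^m\rho_i\K{V_ix-z_i}{V_ix-z_i},\qquad \rho\in\RR^m .
\end{equation}
The Krein--\v{S}mul'jan theorem extends to many constraints only under additional hypotheses \cite{GMM3}. In general there is a duality gap, and no $\rho$ makes the minimization of \eqref{tik} equivalent to Problem \ref{pb1}. The aim of this work is to find out whether regularization can still solve the problem, and how many parameters have to be tried. Since \eqref{tik} may be unbounded below, by a \emph{regularized problem} we mean the approximate computation of $m+3$ extreme eigenvectors of a homogenized form of \eqref{tik}; see Sections \ref{prelim} and \ref{interp}.

For one constraint in $\RR^N$ the problem has a hidden convex structure. This leads to algorithms whose cost is $Z\eps^{-1/2}$ up to logarithms and regularity parameters, where $Z$ is the number of nonzero coefficients and $\eps$ is the accuracy \cite{HK,JL,WK}. For a fixed number of constraints, the general methods known to us come from real algebraic geometry and take time $N^{O(m)}$ \cite{Bar,GP,Bie}. For two constraints there is also a method based on eigenvalue problems of order $N^2$ \cite{SNTI}. These bounds hold for every $c$, but they say nothing in infinite dimension.

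We show that for typical levels, $m$ constraints cost little more than one. Fix $m$, normalize the data, and suppose that solutions are sought in the unit ball. The operators and the vectors $z_i$ are arbitrary, and no constraint qualification or spectral gap is assumed.

\begin{enumerate}
\item If $c$ has a density bounded by $K\geq1$, an expected number $O(K\log^{2m+4}(1/\eps))$ of regularized problems produces a subspace that contains a global solution, up to an error $\eps$ in the objective and in the constraints. More generally, if every ball of radius $r$ has probability at most $Kr^\beta$, with $0\leq\beta\leq m$, the bound is multiplied by $\eps^{-(m-\beta)/2}$ (Theorem \ref{main}).
\item In $\RR^N$, if $c$ has a density bounded by $K$, such a solution is found with probability $1-\delta$ in
\[
\big(K\delta^{-1}\log(N/\eps)\big)^{C(m)}\,\min\{Z\eps^{-1/2},\,N^3\}
\]
arithmetic operations. If all the constraints are inequalities, it can be made exactly feasible (Corollary \ref{time}).
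\item For $c=0$ and $m\geq 2$, any method that reaches the operators only through regularized problems may need a number of them of order $\eps^{-(m-1)/2}$ (Proposition \ref{lower}).
\end{enumerate}

Thus the first two statements are of the kind considered in smoothed analysis \cite{ST}, but only $m$ scalars are random. The subspace in (1) is correct for every $c$; randomness is used only to bound the cost. We do not optimize the dependence on $m$ or the logarithms. For prescribed levels, the exponents in (1) and (3) differ by $1/2$, and we do not close this gap.

The proof has two parts. First, if a subspace misses a point of a joint numerical range, then it misses one of the first few eigenvalues of some regularized problem, at a parameter related to that point. This refines the classical bound for the index of the Lagrangian at a minimizer, see \cite{PY,AL}. Second, a Monge--Amp\`ere estimate shows that few parameters are related to a random target. Here we use Macbeath regions \cite{Mac}, as in the approximation of convex bodies \cite{Dud,AFM}, and the logarithmic Laplace transform, as in \cite{BE}. Subspaces spanned by eigenvectors at adaptively chosen parameters are a standard tool in eigenvalue optimization \cite{KMMM}.

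Section \ref{prelim} fixes the notation and contains two lemmas on convex functions. Section \ref{compression} deals with compressions of the joint numerical range, and Section \ref{adaptive} with the choice of the parameters. In Section \ref{interp} the results are applied to Problem \ref{pb1}. Section \ref{sharp} contains the lower bounds.

\section{Preliminaries}\label{prelim}

Hilbert spaces are real; a complex one is regarded as a real space with the inner product $\operatorname{Re}\PI{\cdot}{\cdot}$. The Euclidean norm is denoted by $|\cdot|$. We write $a\lesssim b$ if $a\leq Cb$, where $C$ depends only on the number of operators involved. The letter $C$ stands for such constants.

\subsection{Regularized problems}

Let $M=n+1\geq2$ and $k=M+1$. Let $A_1,\dots,A_M$ be bounded selfadjoint operators on a Hilbert space $\HH$ with $\dim\HH\geq k$. Put $A_\la=\sum\la_iA_i$, and assume that $\|A_\la\|\leq|\la|$ for every $\la\in\RR^M$. The \emph{joint numerical range} on a subspace $\St$ is
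\[
W(\St)=\{q(x):x\in\St,\ \|x\|=1\},\qquad q(x)=(\PI{A_ix}{x})_{i=1}^M .
\]
A \emph{$j$-frame} is an orthonormal system $X=(x_1,\dots,x_j)$, and we write $q(X)=\sum_i q(x_i)$. Define
\[
F_j(\la;\St)=\sup\{\la\cdot q(X): X\text{ is a $j$-frame in }\St\},\qquad F_j(\la)=F_j(\la;\HH),\qquad F_0=0 .
\]
The function $F_j$ is convex, positively homogeneous and $j$-Lipschitz. By Ky Fan's principle, $F_j(\la)$ is the sum of the $j$ largest min-max values of $A_\la$.

\begin{Def}
The \emph{regularized problem} with parameter $\la$ and accuracy $\alpha>0$ consists in finding a $k$-frame $U=(u_1,\dots,u_k)$, together with the vectors $A_iu_j$, such that
\[
\sum_{j=1}^k\big(F_j(\la)-\la\cdot q(U_j)\big)\leq\alpha,\qquad\text{where } U_j=(u_1,\dots,u_j).
\]
\end{Def}

A solution is obtained by maximizing the Rayleigh quotient of $A_\la$ up to $\alpha/k^2$ on the orthogonal complement of the vectors already found, $k$ times in succession.

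\subsection{Macbeath regions}

Let $\Phi:\RR^n\to\RR$ be convex, with Lipschitz constant $\lesssim1$. For $p\in\RR^n$ and $t>0$, set
\[
E_t(p)=\{h\in[-8,8]^n:\ \Phi(p+h)+\Phi(p-h)-2\Phi(p)\leq t\}.
\]
This is a symmetric convex body, and $E_t(p)\subseteq2E_{t/2}(p)$. Fix $t_0$, with $1\leq t_0\lesssim1$, such that $E_{t_0}(p)=[-8,8]^n$ for every $p$. For $t\leq t_0$, the body $E_t(p)$ contains the ball of radius $t/C$. When $t$ is fixed we write $E(p)$.

\begin{lema}\label{slow}
The following conditions hold:
\begin{enumerate}
\item if $p'\in p+\frac18E(p)$, then $\frac14E(p)\subseteq E(p')\subseteq4E(p)$;
\item if $\vartheta\leq\frac18$ and $p+\vartheta E(p)$ meets $p'+\vartheta E(p')$, then $\frac1{16}E(p)\subseteq E(p')\subseteq16E(p)$ and $p'-p\in17\vartheta E(p)$.
\end{enumerate}
\end{lema}

\begin{proof}
Subtracting from $\Phi$ an affine function that supports it at $p$, we may assume that $\Phi\geq0$ and that $\Phi\leq t$ on $p+E(p)$. If $p'-p$ and $h$ belong to $\frac12E(p)$, the second difference of $\Phi$ at $p'$ with step $h$ is at most $2t$. Hence $\frac14E(p)\subseteq E(p')$ whenever $p'\in p+\frac12E(p)$. Under the hypothesis of (1) this gives $p\in p'+\frac12E(p')$, so the roles of $p$ and $p'$ can be exchanged. To get (2), apply (1) twice with a common point.
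\end{proof}

We use the following consequence of Borell's lemma \cite{Bor}. There is an absolute constant $c_0\in(0,1]$ such that $\mathbb{E}e^{|X|}\leq2$ for every centered real random variable $X$ with log-concave density and variance at most $c_0$.

\begin{lema}\label{MA}
Let $0<t\leq t_0$ and $L_t=\log(2+1/t)$. There is a continuous field of positive definite $n\times n$ matrices $\Theta(r)$ such that
\[
\{h:\PI{\Theta(r)h}{h}\leq c_0\}\subseteq E_t(r)\quad\text{for } r\in[-3,3]^n,\qquad \int_{[-3,3]^n}\det(I+t\Theta(r))\,dr\lesssim L_t^n .
\]
\end{lema}

\begin{proof}
Let $G(p)=\Phi(p)+|p|$, and let $G^*$ be its convex conjugate. The domain $D$ of $G^*$ is convex and lies in a ball of radius $C$ centered at $0$. For $0<\delta\leq1/2$, define
\[
f(p)=\log\int_D\exp\Big(\frac{p\cdot y-G^*(y)}{\delta}\Big)\,dy .
\]
We claim that
\begin{equation}\label{laplace}
|\delta f(p)-G(p)|\lesssim\delta\log(1/\delta),\qquad p\in[-4,4]^n .
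\end{equation}
The concave function $y\mapsto p\cdot y-G^*(y)$ attains its maximum $G(p)$ at some point $y_0$, which gives the upper bound for $\delta f$. If $B$ is the unit ball centered at a subgradient of $\Phi$ at $0$, then $G^*\leq-\Phi(0)$ on $B$. So this concave function is at least $G(p)-C$ on $B$, and at least $G(p)-C\delta$ on $(1-\delta)y_0+\delta B$. Integrating over the last ball gives the lower bound.

Let $Y$ be a random vector with density proportional to $\exp((r\cdot y-G^*(y))/\delta)$ on $D$. This density is log-concave, $\nabla f(r)=\mathbb{E}Y/\delta$, and $\nabla^2f(r)=\operatorname{Cov}(Y)/\delta^2$. Put $\Theta=I+\nabla^2f$. If $\PI{\Theta(r)h}{h}\leq c_0$, then $|h|\leq1$ and $X=h\cdot(Y-\mathbb{E}Y)/\delta$ has variance at most $c_0$. Therefore
\[
f(r+h)+f(r-h)-2f(r)=\log\mathbb{E}e^X+\log\mathbb{E}e^{-X}\leq2\log2 .
\]
By \eqref{laplace}, the corresponding second difference of $G$ is $\lesssim\delta\log(1/\delta)$, and so is that of $\Phi$. It is at most $t$ if we take $\delta=t/(CL_t)$ with $C$ large. This proves the inclusion.

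The map $r\mapsto(1+t)r+t\nabla f(r)$ is injective and has Jacobian $\det(I+t\Theta)$. It sends $[-3,3]^n$ into a ball of radius $\lesssim1+t/\delta\lesssim L_t$. The integral estimate follows by a change of variables.
\end{proof}

\section{Compressions of the joint numerical range}\label{compression}

The function $F_1$ only describes the closed convex hull of $W(\HH)$. The next result shows that $F_1,\dots,F_k$ control the approximation of $W(\HH)$ itself. It also says where they have to be known.

\begin{prop}\label{ritz}
Let $\St$ be a subspace with $k\leq\dim\St<\infty$, let $y\in W(\HH)$ and $0<\eta\leq1/2$. Set $\omega=\eta+2\eta\log(1+\eta^{-2})$. Then there exist $\la\in\RR^M$ with $|\la|\leq1$, an index $1\leq j\leq k$ and a $j$-frame $X=(x_1,\dots,x_j)$ in $\HH$ such that, with $X'=(x_1,\dots,x_{j-1})$:
\begin{enumerate}
\item $|q(x_j)-y|\leq\omega$;
\item $\la\cdot q(X)\geq F_j(\la;\St)$ and $\la\cdot q(X')\geq F_{j-1}(\la;\St)$;
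\item if $F_j(\la)-F_j(\la;\St)\leq\eta$, then $\dist(y,W(\St))\leq\omega+3\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $y=q(x_0)$ with $\|x_0\|=1$. Let $\HH'=\St+\RR x_0$, and let $\Pi$ be the orthogonal projection of $\HH'$ onto $\HH'\ominus\St$. Consider
\[
\Psi(x)=\psi(q(x))+\varphi(\|\Pi x\|^2),\qquad \psi(z)=\sqrt{|z-y|^2+\eta^2},\qquad\varphi(\theta)=2\eta\log(1+\theta/\eta^2).
\]
Let $x$ minimize $\Psi$ on the unit sphere of $\HH'$. Then $|q(x)-y|\leq\Psi(x)\leq\Psi(x_0)\leq\omega$. Put
\[
\la=-\nabla\psi(q(x)),\qquad\theta=\|\Pi x\|^2,\qquad\sigma=\varphi'(\theta)=\frac{2\eta}{\eta^2+\theta},
\]
and let $A'$ be the compression of $A_\la$ to $\HH'$ minus $\sigma\Pi$. We have $|\la|\leq1$, and the Lagrange condition reads $A'x=\mu x$ for some $\mu\in\RR$.

Let $h\in\HH'$ be a unit vector orthogonal to $x,A_1x,\dots,A_Mx$. From $A'x=\mu x$ we get $\PI{\Pi x}{h}=0$. So, along $x_s=x\cos s+h\sin s$,
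\[
q(x_s)=q(x)+(q(h)-q(x))\sin^2s,\qquad\|\Pi x_s\|^2=\theta+(\|\Pi h\|^2-\theta)\sin^2s .
\]
It follows that $0\leq\Psi(x_s)-\Psi(x)=(\mu-\PI{A'h}{h})s^2+O(s^4)$. Hence $A'\leq\mu$ on the span of $x$ and these vectors $h$, which has codimension at most $M$ in $\HH'$. Thus at most $M$ eigenvalues of $A'$ exceed $\mu$.

Let $x_1,\dots,x_{j-1}$ be orthonormal eigenvectors for all these eigenvalues, and let $x_j=x$. Then $j\leq k$ and (1) holds. The frame $X$ maximizes the trace of $A'$ among the $j$-frames of $\HH'$, and $X'$ does so among the $(j-1)$-frames. Since the quadratic forms of $A'$ and $A_\la$ agree on $\St$,
\[
\la\cdot q(X)=\sum_{i\leq j}\PI{A'x_i}{x_i}+\sigma\sum_{i\leq j}\|\Pi x_i\|^2\geq F_j(\la;\St)+\sigma\theta .
\]
In the same way, $\la\cdot q(X')\geq F_{j-1}(\la;\St)$. This proves (2).

Under the hypothesis of (3), the displayed inequality gives $\sigma\theta\leq\eta$, that is, $\theta\leq\eta^2$. The normalized projection $x'$ of $x$ onto $\St$ then satisfies $\|x'-x\|\leq\sqrt2\,\eta$. Therefore $|q(x')-q(x)|\leq3\eta$.
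\end{proof}

\section{An adaptive choice of the regularization parameters}\label{adaptive}

In an optimization problem we only need the part of $W(\HH)$ that lies on a given target set $\Gamma$, usually a segment. A \emph{random closed set} is understood to be such that meeting a given compact set is an event.

\begin{thm}\label{geom}
Let $0<\eps\leq1/4$, $L=\log(1/\eps)$, and let $\Gamma\subseteq\RR^M$ be closed. The procedure described below solves finitely many regularized problems, with $|\la|\lesssim1$ and accuracy $\alpha\gtrsim\eps/L$. It returns a subspace $\St$, spanned by vectors of their solutions, such that
\begin{equation}\label{goal}
\dist(y,W(\St))\leq\eps\qquad\text{for every } y\in W(\HH)\cap\Gamma .
\end{equation}
Assume that $\Gamma$ is a random closed set and that, for some $K\geq1$ and $0\leq\beta\leq n$,
\begin{equation}\label{hit}
\mathbb{P}(\Gamma\text{ meets }B)\leq Kr^\beta\qquad\text{for every closed ball $B$ of radius } r>0 .
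\end{equation}
Then the number of regularized problems is bounded by a random variable $\mathcal{N}(\Gamma)$, which does not depend on the solutions chosen for them, and
\[
\mathbb{E}\,\mathcal{N}(\Gamma)\lesssim K\eps^{-(n-\beta)/2}L^{2n+2}.
\]
\end{thm}

Every nonzero parameter is a positive multiple of a point in one of the $2M$ facets of $[-1,1]^M$. We treat these facets separately. For a given facet and $p\in\RR^n$, let $\la(p)\in\RR^M$ be obtained by inserting in $p$ the coordinate $\pm1$ that defines the facet. We apply the notation of Section \ref{prelim} to
\[
\Phi(p)=\sum_{j=1}^kF_j(\la(p)).
\]
A \emph{$t$-solution at $p$} is a solution $U$ of the regularized problem with parameter $\la(p)$ and accuracy $t/4$. It provides the affine function $\ell(r)=\sum_j\la(r)\cdot q(U_j)$, which satisfies $\ell\leq\Phi$ and $\Phi(p)\leq\ell(p)+t/4$.

The first lemma says that a $t$-solution is useful on a whole Macbeath region, and that it localizes all the nearly optimal frames there.

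\begin{lema}\label{plate}
Let $U$ be a $t$-solution at $p$, let $E=E_t(p)$ and $1\leq j\leq k$.
\begin{enumerate}
\item For $r\in p+E$ we have $F_j(\la(r))-\la(r)\cdot q(U_j)\leq2t$.
\item Let $X=(x_1,\dots,x_j)$ be a frame, $X'=(x_1,\dots,x_{j-1})$ and $p'\in p+\frac12E$. Assume that
\[
\la(p')\cdot q(X)\geq F_j(\la(p'))-2t,\qquad\la(p')\cdot q(X')\geq F_{j-1}(\la(p'))-2t .
\]
Then $|\la(r)\cdot(q(x_j)-q(u_j))|\leq28t$ for every $r\in p+E$.
\end{enumerate}
\end{lema}

\begin{proof}
(1) For $h\in E$, the values of $\Phi-\ell\geq0$ at $p+h$ and $p-h$ add up to at most $t+t/2$. The difference in (1) is one of the nonnegative terms of $\Phi-\ell$.

(2) The affine function $a(h)=\la(p+h)\cdot(q(X)-q(U_j))$ is at most $2t$ on $E$, by (1), and $a(h')\geq-2t$ for $h'=p'-p$. Hence $a(0)=2a(h')-a(2h')\geq-6t$, and $a(h)=2a(0)-a(-h)\geq-14t$ on $E$. Thus $|a|\leq14t$ on $E$. The same holds for $X'$ and $U_{j-1}$, and we subtract.
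\end{proof}

The regions can be found by the usual rounding of a convex body, cf.\ \cite{GLS}. Put $\kappa=1/(32n)$.

\begin{lema}\label{round}
Let $t\leq t_0$. With $\lesssim\log(2+1/t)$ $t$-solutions at points of $p+[-8,8]^n$, one can find a parallelotope $P=-P$ such that
\begin{equation}\label{cell}
\kappa E_t(p)\subseteq P\subseteq\tfrac18E_t(p).
\end{equation}
\end{lema}

\begin{proof}
Let $E=E_t(p)$ and $\Delta(u)=\Phi(p+u)+\Phi(p-u)-2\Phi(p)$. Given $h\in\RR^n$, we can either certify that $h/2\in E$, or find a linear functional $f$ with $|f|\leq1$ on $E$ and $f(h)>1$. Indeed, if $h\notin[-8,8]^n$, a multiple of a coordinate serves as $f$. Otherwise, let $\ell_+,\ell_-,\ell_0$ be the affine functions given by $t$-solutions at $p+h$, $p-h$ and $p$, and set
\[
d(u)=\ell_+(p+u)+\ell_-(p-u)-2\ell_0(p)-t/2 .
\]
Then $d\leq\Delta$, so that $d(0)\leq0$, and $d(h)\geq\Delta(h)-t$. If $d(h)\leq t$, then $h/2\in E$. If $d(h)>t$, take $f=(d-d(0))/(t-d(0))$.

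We keep a parallelotope $Q=\{u:|f_i(u)|\leq1,\ i=1,\dots,n\}$ containing $E$, starting with $[-8,8]^n$. Let $(h_i)$ be the basis dual to $(f_i)$, and apply the above test to each $h_i/2$. If it returns a functional $f$ for some $i$, replace $f_i$ by $f$. This divides $\vol Q$ by $f(h_i)>2$. Since $E$ contains a ball of radius $t/C$, it happens $\lesssim\log(2+1/t)$ times. At the end $h_i/4\in E$ for every $i$, so $E\subseteq Q\subseteq4nE$. Take $P=\kappa Q$.
\end{proof}

\subsection*{The procedure}
Let $\eta=\eps/(CL)$, with $C$ so large that $4\eta+2\eta\log(1+\eta^{-2})\leq\eps$. The \emph{scales} are $t=t_0,t_0/2,t_0/4,\dots$, down to the first one with $2t\leq\eta$. There are $\lesssim L$ of them, and they all satisfy $t\gtrsim\eps/L$. Put
\[
\tau_t=28t+3M\eps,\qquad\text{so that }\tau_t\lesssim Lt .
\]

A \emph{cell} of scale $t$ is a set $p+P$, where $P$ is a symmetric parallelotope satisfying \eqref{cell}, together with a $t$-solution $U$ at its center $p$. The cell is \emph{active} if there are $y\in\Gamma$ and $j\leq k$ such that
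\begin{equation}\label{active}
|\la(r)\cdot(y-q(u_j))|\leq\tau_t\qquad\text{for every } r\in p+P .
\end{equation}
It suffices to test \eqref{active} at the vertices.

The only cell of scale $t_0$ is $[-1,1]^n$. To pass from $t$ to $t/2$, divide each active cell $p+P$ into $(8/\kappa)^n$ boxes $p'+\frac\kappa8P$. Go through those boxes that meet $[-1,1]^n$, in any order. If $p'\in p''+\frac12P''$ for a cell $p''+P''$ of scale $t/2$ already built, do nothing. Otherwise, build a cell of scale $t/2$ centered at $p'$, using Lemma \ref{round}.

Finally, let $\St$ be the span of the frames of all the cells, for all the facets. Note that the centers lie in $[-2,2]^n$ and the cells in $[-3,3]^n$.

\begin{lema}\label{cover}
The following conditions hold:
\begin{enumerate}
\item if $t$ is not the last scale, every point of $[-1,1]^n$ that lies in an active cell of scale $t$ lies in a cell of scale $t/2$;
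\item with $\vartheta=\kappa/34$, the sets $p+\vartheta E_t(p)$, where $p$ runs over the centers of the cells of scale $t$, are pairwise disjoint.
\end{enumerate}
\end{lema}

\begin{proof}
(1) The point belongs to one of the boxes $p'+\frac\kappa8P$ considered above. At the end, $p'\in p''+\frac12P''$ for some cell of scale $t/2$, possibly with $p''=p'$. By Lemma \ref{slow} and \eqref{cell},
\[
P\subseteq\tfrac18E_t(p)\subseteq\tfrac12E_t(p')\subseteq E_{t/2}(p')\subseteq4E_{t/2}(p'')\subseteq\tfrac4\kappa P''.
\]
So the box is contained in $p''+P''$.

(2) Suppose that the sets of two centers meet, and that $p$ was chosen before $p'$. By Lemma \ref{slow}, $p'-p\in\frac\kappa2E_t(p)\subseteq\frac12P$. But then no cell would have been built at $p'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{geom}]
We first prove \eqref{goal}. Given $y\in W(\HH)\cap\Gamma$, take $\la$, $j$ and $X$ from Proposition \ref{ritz}. Since $\omega+3\eta\leq\eps$, it suffices to show that $F_j(\la)-F_j(\la;\St)\leq\eta$. This is trivial if $\la=0$. Otherwise $\la=s\la(p')$ for some facet, with $0<s\leq1$ and $p'\in[-1,1]^n$.

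Suppose that $p'$ lies in a cell $p+P$ of scale $t$, with frame $U$. As $U$ is contained in $\St$, Lemma \ref{plate}(1) gives
\begin{equation}\label{deficit}
F_i(\la(p'))-F_i(\la(p');\St)\leq2t,\qquad i=0,\dots,k .
\end{equation}
By Proposition \ref{ritz}(2) and homogeneity, $X$ then satisfies the hypotheses of Lemma \ref{plate}(2). Also $|q(x_j)-y|\leq\eps$, and $|\la(r)|\leq3M$ on the cell. Hence \eqref{active} holds, and the cell is active. By Lemma \ref{cover}(1) and induction, $p'$ lies in a cell of every scale. At the last scale, \eqref{deficit} is the required inequality.

Next we count the active cells of a fixed facet and scale $t$. Choose, independently of $\Gamma$, a maximal family of points $r_a\in[-2,2]^n$ such that the sets $D_a=r_a+\vartheta E(r_a)$ are pairwise disjoint. It is finite. Fix a $t$-solution $(v_1^a,\dots,v_k^a)$ at each $r_a$. These objects are used only in the analysis.

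Assign each center $p$ to an index $a$ such that $p+\vartheta E(p)$ meets $D_a$. By Lemma \ref{slow},
\[
p\in r_a+17\vartheta E(r_a),\qquad\tfrac1{16}E(r_a)\subseteq E(p)\subseteq16E(r_a).
\]
The sets $p+\vartheta E(p)$ assigned to $a$ are disjoint and lie in $r_a+33\vartheta E(r_a)$. Comparing volumes, there are $\lesssim1$ of them.

Suppose that a cell $p+P$ assigned to $a$ is active, with $y$ and $j$ as in \eqref{active}. Since $r_a+E(r_a)\subseteq p+\frac{32}\kappa P$, the affine function in \eqref{active} is bounded in modulus by $32\tau_t/\kappa$ on $r_a+E(r_a)$. On the same set $|\la(r)\cdot(q(u_j)-q(v_j^a))|\leq28t$, by Lemma \ref{plate}(2) applied at $r_a$ to the frame $U_j$. Therefore $\Gamma$ meets the compact set
\[
Y_a=\bigcup_{j=1}^k\big(q(v_j^a)+\{w\in\RR^M:|\la(r)\cdot w|\leq33\tau_t/\kappa\ \text{ for all } r\in r_a+E(r_a)\}\big).
\]
So the number of active cells is $\lesssim\mathcal{N}_t:=\#\{a:\Gamma\text{ meets }Y_a\}$, which depends only on $\Gamma$.

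To estimate $\mathbb{E}\,\mathcal{N}_t$, let $\Theta$ be as in Lemma \ref{MA}, and put $J(r)=\det(I+t\Theta(r))$. Fix $r\in D_a\subseteq[-3,3]^n$. By Lemmas \ref{slow} and \ref{MA}, $E(r_a)$ contains the ellipsoid $\{h:\PI{\Theta(r)h}{h}\leq c_0/16\}$. In particular,
\begin{equation}\label{volume}
1\lesssim\vol(D_a)\det\Theta(r)^{1/2}\leq\vol(D_a)\,t^{-n/2}J(r)^{1/2}.
\end{equation}
Let $w$ be as in the definition of $Y_a$, and let $w'\in\RR^n$ be obtained from $w$ by deleting the coordinate that defines the facet. Then $|h\cdot w'|\lesssim Lt$ for $h\in E(r_a)$. Hence $w'$ lies in an ellipsoid with semiaxes $CLt\sqrt{\theta_i}$, where the $\theta_i$ are the eigenvalues of $\Theta(r)$. This ellipsoid is covered by
\[
\lesssim\prod_{i=1}^n\big(1+\sqrt{t\theta_i}\big)\lesssim J(r)^{1/2}
\]
balls of radius $L\sqrt t$. The deleted coordinate differs by $\lesssim Lt$ from $\mp r_a\cdot w'$, because $|\la(r_a)\cdot w|\lesssim Lt$. Thus $Y_a$ is covered by $\lesssim J(r)^{1/2}$ balls of radius $CL\sqrt t$. From \eqref{hit} and \eqref{volume},
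\[
\mathbb{P}(\Gamma\text{ meets }Y_a)\lesssim KL^\beta t^{\beta/2}J(r)^{1/2}\lesssim KL^\beta t^{-(n-\beta)/2}\vol(D_a)J(r).
\]
Average over $r\in D_a$ and sum over $a$. As the $D_a$ are disjoint, Lemma \ref{MA} yields
\[
\mathbb{E}\,\mathcal{N}_t\lesssim KL^\beta t^{-(n-\beta)/2}\int_{[-3,3]^n}J(r)\,dr\lesssim KL^{n+\beta}t^{-(n-\beta)/2}.
\]

Each active cell gives rise to $\lesssim1$ new cells, and each cell takes $\lesssim L$ regularized problems. So we may take $\mathcal{N}(\Gamma)=CL(1+\sum\mathcal{N}_t)$, where the sum runs over the facets and the $\lesssim L$ scales. Since $t\gtrsim\eps/L$ and $n+\beta+(n-\beta)/2\leq2n$, the stated bound follows.
\end{proof}

\section{Relationship with the indefinite abstract interpolation problem}\label{interp}

We pose Problem \ref{pb1} in a form that also allows inequalities. For $i=0,\dots,m$, let
\[
g_i(x)=\PI{B_ix}{x}+2\PI{b_i}{x}+\gamma_i,\qquad B_i=B_i^*,\qquad\|B_i\|+2\|b_i\|+|\gamma_i|\leq1 .
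\]
Fix $I\subseteq\{1,\dots,m\}$. Given $c\in[-2,2]^m$, a vector $x$ is \emph{feasible} if $g_i(x)\leq c_i$ for $i\in I$, and $g_i(x)=c_i$ for the remaining $i\geq1$. It is \emph{$\eps$-feasible} if each of these conditions holds up to $\eps$.

\begin{prob}\label{pb2}
Approximate $v(c)=\inf\{g_0(x):x\text{ is feasible},\ \|x\|\leq1\}$, and find a vector at which this value is nearly attained or improved.
\end{prob}

Problem \ref{pb1} corresponds to $I=\varnothing$ and, writing $\#$ for the Krein space adjoint,
\[
B_0=T^\#T,\quad b_0=0,\quad\gamma_0=0,\qquad B_i=V_i^\#V_i,\quad b_i=-V_i^\#z_i,\quad\gamma_i=\K{z_i}{z_i}.
\]
Here $x$ is first scaled by the a priori bound for its norm, and then each function is scaled together with its level. The accuracy and the distribution of $c$ refer to this normalization. The unit ball is only an a priori bound, and the approximate solutions may leave it. If a ball constraint has to be enforced, it is counted among the $m$ constraints.

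On $\widehat\HH=\HH\oplus\RR\oplus\RR^m\oplus\RR$, with elements $\xi=(x,\zeta,w,d)$, consider the $M=m+2$ quadratic forms
\begin{equation}\label{hom}
q_{-1}(\xi)=\zeta^2,\qquad q_i(\xi)=\PI{B_ix}{x}+2\zeta\PI{b_i}{x}+\gamma_i\zeta^2\ \ (+\,w_i^2\text{ if } i\in I),\qquad i=0,\dots,m .
\end{equation}
After division by a constant, which we leave implicit, they satisfy the normalization of Section \ref{prelim}. The regularized problems below are those of \eqref{hom}. For Problem \ref{pb1} and $\la_0\neq0$, the form $\la\cdot q$ is a multiple of the homogenization of \eqref{tik}, with $\rho_i=\la_i/\la_0$, plus a multiple of $\zeta^2$.

\begin{thm}\label{main}
Let $g_0,\dots,g_m$ be fixed and $0<\eps\leq1/4$. There are an integer $R$, depending only on $m$, and a procedure using one auxiliary random number, with the following properties.
\begin{enumerate}
\item For every $c\in[-2,2]^m$ it returns a finite-dimensional subspace $\St_0$ of $\HH$. For every feasible $x$ with $\|x\|\leq1$ there is an $\eps$-feasible $x'\in\St_0$ such that $\|x'\|\leq R$ and $|g_0(x')-g_0(x)|\leq\eps$.
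\item Assume that $c$ is random, and that $\mathbb{P}(|c-a|\leq r)\leq Kr^\beta$ for all $a\in\RR^m$ and $r>0$, where $K\geq1$ and $0\leq\beta\leq m$. Then the expected number of regularized problems solved and the expected dimension of $\St_0$ are
\[
\lesssim K\eps^{-(m-\beta)/2}\log^{2m+4}(1/\eps).
\]
\end{enumerate}
In particular, both are $\lesssim K\log^{2m+4}(1/\eps)$ if $c$ has a density bounded by $K\geq1$.
\end{thm}

\begin{proof}
Let $s_0=1/(4+6m)$, and draw $s$ uniformly from $[s_0,2s_0]$, independently of $c$. Apply Theorem \ref{geom} to \eqref{hom} and the segment
\[
\Gamma=\{s(1,\tau,c):|\tau|\leq1\},
\]
with accuracy $\eps'=\eps/C$ for a large $C$. Let $\St_0$ be the projection onto $\HH$ of the resulting subspace $\St$.

(1) Let $x$ be feasible, with $\|x\|\leq1$. Then $|g_i(x)|\leq1$ for every $i$. Put $w_i=\sqrt{c_i-g_i(x)}$ for $i\in I$, and $w_i=0$ otherwise. As $\|x\|^2+1+|w|^2\leq2+3m$, there is $d$ such that $\xi=\sqrt s\,(x,1,w,d)$ is a unit vector. Moreover, $q(\xi)=s(1,g_0(x),c)\in\Gamma$. By \eqref{goal}, there is a unit vector $\xi'=(x'',\zeta',w',d')$ in $\St$ with $|q(\xi')-q(\xi)|\lesssim\eps'$. In particular, $\zeta'^2\geq s_0/2$. The vector $x'=x''/\zeta'$ belongs to $\St_0$ and has norm at most $\sqrt{2/s_0}$. Also,
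\[
g_i(x')\ \ (+\,w_i'^2/\zeta'^2\text{ if } i\in I)\ =\ q_i(\xi')/q_{-1}(\xi').
\]
This quotient differs by $\lesssim\eps'$ from $g_0(x)$ if $i=0$, and from $c_i$ if $i\geq1$. This proves (1).

(2) Suppose that $\Gamma$ meets a given ball of radius $r\leq s_0/4$. Then $s$ lies in a fixed interval of length $2r$, and $c$ lies in a fixed ball of radius $Cr$. By independence, this has probability $\lesssim Kr^{\beta+1}$. For larger $r$ the same bound is trivial. So \eqref{hit} holds with exponent $\beta+1$ and constant $CK$, while $n=m+1$. It remains to apply Theorem \ref{geom}.
\end{proof}

To solve the reduced problem we use a theorem of Bienstock \cite[Thm.~1.3]{Bie}, which rests on \cite{Bar,GP}. Consider the minimization of a rational quadratic function under a fixed number of rational quadratic inequalities, one of them strictly convex. In time polynomial in the bit size of the data and in $\log(1/\eps)$, one can either prove infeasibility, or compute an $\eps$-feasible vector whose value exceeds that of every feasible vector by at most $\eps$.

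\begin{cor}\label{time}
Let $\HH=\RR^N$, and let $Z\geq N$ bound the number of nonzero coefficients of $g_0,\dots,g_m$. Assume that $c$ has a density bounded by a known $K\geq1$, and let $0<\eps,\delta\leq1/4$. There is a randomized algorithm that, with probability at least $1-\delta$, stops after
\[
\big(K\delta^{-1}\log(N/\eps)\big)^{C}\min\{Z\eps^{-1/2},N^3\}
\]
real arithmetic operations, where $C$ depends only on $m$, and does one of the following:
\begin{enumerate}
\item it reports correctly that $v(c)=+\infty$;
\item it returns an $\eps$-feasible $\hat x$ with $\|\hat x\|\leq R+1$ and $g_0(\hat x)\leq v(c)+\eps$.
\end{enumerate}
If all the constraints are inequalities and $c\in[-1,1]^m$, then $\hat x$ can be required to be feasible.
\end{cor}

\begin{proof}
Run the procedure of Theorem \ref{main}. By Markov's inequality, with probability at least $1-\delta/2$ the variable $\mathcal{N}(\Gamma)$ is at most $D=CK\delta^{-1}\log^{2m+4}(1/\eps)$.

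Each regularized problem consists of $k$ maximizations of a Rayleigh quotient, with error $\alpha\gtrsim\eps/\log(1/\eps)$. The Lanczos method with a random start performs one of them with $\lesssim\alpha^{-1/2}\log(ND/\delta)$ matrix-vector products and failure probability at most $\delta/(2kD)$, see \cite{KW}. Alternatively, shift the matrix to make it positive definite, compress it, square it $\lesssim\log(2N/\alpha)$ times, and take the longest column. This is the power method, and costs $\lesssim N^3\log(2N/\alpha)$ operations.

Building the cells takes a number of further operations polynomial in $D$. Finding an orthonormal basis of $\St_0$ and the coefficients of the $g_i$ in it takes $\lesssim ZD^2$ operations. Round these coefficients to $\lesssim\log(D/\eps)$ bits, so that each $g_i$ changes by at most $\eps$ on the ball of radius $R+1$. Now apply Bienstock's algorithm on $\St_0$, with the constraint $\|x\|^2\leq R^2$ and the other constraints relaxed by $2\eps$. By Theorem \ref{main}(1), we obtain (1) or (2) with $4\eps$ in place of $\eps$. We then rescale $\eps$.

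Assume that all the constraints are inequalities. The function $\bar v=\min\{v,2\}$ is bounded, and nonincreasing in each variable. Let $\mathbf{1}=(1,\dots,1)$ and $0<\eps'\leq\eps/2$. The cube $[-1,1]^m$ and its translate by $-\eps'\mathbf{1}$ differ by a set of volume $\lesssim\eps'$, so
\[
\int_{[-1,1]^m}\big(\bar v(c-\eps'\mathbf{1})-\bar v(c)\big)\,dc\lesssim\eps'.
\]
Take $\eps'=\eps\delta/(CK)$. Then, with probability at least $1-\delta/2$, the integrand is at most $\eps/2$, and hence $v(c-\eps'\mathbf{1})\leq v(c)+\eps/2$. Run the previous algorithm for the levels $c-\eps'\mathbf{1}$, with accuracy $\eps'$ and failure probability $\delta/2$. A vector that is $\eps'$-feasible for these levels is feasible for $c$.
\end{proof}

\section{Lower bounds}\label{sharp}

We first show that the polylogarithmic bound fails for prescribed levels.

\begin{prop}\label{lower}
Let $m\geq2$, $I=\varnothing$, $g_0(x)=\|x\|^2$ and $0<\eps\leq1/4$, and write $g=(g_1,\dots,g_m)$. Consider a possibly randomized method that knows the $b_i$ and $\gamma_i$, and has access to the $B_i$ only through regularized problems. Assume that, in every separable Hilbert space and whichever solutions it is given, it distinguishes with probability at least $2/3$ between the cases
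\begin{enumerate}
\item $g$ has a zero in the unit ball;
\item $|g|\geq\eps/C$ on the unit ball,
\end{enumerate}
where $C$ is a suitable constant. Then it needs $\gtrsim\eps^{-(m-1)/2}$ regularized problems in the worst case.
\end{prop}

\begin{proof}
We omit the constant factor that normalizes $g$. For $y=(y',y_m)\in\RR^{m-1}\times\RR$, let
\[
\phi(y)=\sqrt{1+|y'|^2}-y_m-2,\qquad\mathcal{C}=\{y:\phi(y)\leq0,\ y_m\leq0\},\qquad\mathcal{D}=(1-\eps)\mathcal{C}.
\]
These sets are convex and compact, and contain $0$. Let $(a_\nu)$ be a dense sequence in $\mathcal{D}$, with $a_1=0$, in which every value is repeated infinitely often. On $\HH=\RR^{m-1}\oplus\ell^2$ define
\[
g(u,z)=\sum_\nu z_\nu^2a_\nu-\gamma(u),\qquad\gamma(u)=(2u,\,3|u|^2-1).
\]
This instance is of type (2). Indeed, if $|u|^2+\|z\|^2\leq1$, the sum belongs to $(1-|u|^2)\mathcal{D}$. If $|u|^2\geq1/2$, the last coordinate of $g$ is at most $-1/2$. Otherwise, let $e=(2u,-1-|u|^2)$, so that $|e|\leq3$. The Cauchy--Schwarz inequality gives
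\[
2u\cdot y'+1-|u|^2\leq(1+|u|^2)\sqrt{1+|y'|^2},
\]
and so $e\cdot y\leq1+3|u|^2$ on $\mathcal{C}$. Since $e\cdot\gamma(u)=(1-|u|^2)(1+3|u|^2)\geq1$, we get $-e\cdot g(u,z)\geq\eps$.

The points $\gamma(u)/(1-|u|^2)$ with $|u|^2\leq1/3$ fill the cap $\{\phi=0,\ |y'|\leq\sqrt3\}$. Choose $J\gtrsim\eps^{-(m-1)/2}$ points $y_1,\dots,y_J$ in it, whose components $y_l'$ are $20\sqrt\eps$-separated. Replacing $a_1$ by $y_l$ gives an instance of type (1), which we call the $l$-th instance.

On $|y'|\leq\sqrt3$ the Hessian of $\phi$ in $y'$ is at least $I/8$. So $\phi\leq-400\eps/64$ at the midpoint of two different points $y_l$. Dividing this midpoint by $1-\eps$ changes $\phi$ by less than $6\eps$, and hence the midpoint belongs to $\mathcal{D}$. Consequently, for each $\rho\in\RR^m$ there is at most one $l$ with $\rho\cdot y_l>\max_{y\in\mathcal{D}}\rho\cdot y$.

The first basis vector $f$ of $\ell^2$ is a common eigenvector of the operators in \eqref{hom}, and all the instances agree on $f^\perp$. Answer each regularized problem with a solution for the restriction to $f^\perp$. The answer is valid whenever the eigenvalue at $f$ does not exceed the top of the essential spectrum of this restriction, because then the min-max values are unchanged. By the previous paragraph, applied to $\rho=(\la_1,\dots,\la_m)$, it is valid for the original instance and for all but at most one of the others.

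Suppose that the method solves at most $Q$ problems. For each value of its random choices, it runs in the same way on the original instance and on at least $J-Q$ of the others. Averaging over $l$ gives $2/3-Q/J\leq1/3$, that is, $Q\geq J/3$.
\end{proof}

Finally, the power of $\eps$ in Theorem \ref{geom} is optimal for every integer $\beta$, however the subspace is found.

\begin{prop}
Let $\beta\in\{0,\dots,n\}$. There are operators $A_1,\dots,A_M$ and a random closed set $\Gamma$, satisfying \eqref{hit} with $K\lesssim1$, such that every subspace $\St$ with the property \eqref{goal} has dimension $\gtrsim\eps^{-(n-\beta)/2}$.
\end{prop}

\begin{proof}
Let $A_i$ be the multiplication by the $i$-th coordinate in $L^2$ of the unit sphere of $\RR^M$. Then $W(\HH)$ contains the open unit ball. Let $\Gamma$ be the affine subspace on which the first $\beta$ coordinates take given values, drawn independently and uniformly from $[0,1/(2M)]$. It cuts the unit sphere in a sphere of dimension $n-\beta$ and radius at least $1/2$. Choose $J\gtrsim\eps^{-(n-\beta)/2}$ points $y_l$ in this section that are $6\sqrt\eps$-separated.

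Each $y_l$ is a limit of points of $W(\HH)\cap\Gamma$, so there is a unit vector $x_l\in\St$ with $|q(x_l)-y_l|\leq2\eps$. Then
\[
\int|y-y_l|^2\,x_l(y)^2\,dy=2-2y_l\cdot q(x_l)\leq4\eps .
\]
Hence at least half of the mass of $x_l^2$ lies within distance $\sqrt{8\eps}$ of $y_l$. The normalized restrictions $f_l$ of the $x_l$ to these disjoint caps are orthonormal, and $\PI{f_l}{x_l}^2\geq1/2$. If $\St$ is finite-dimensional, with orthogonal projection $P_\St$, it follows that $\dim\St\geq\sum_l\|P_\St f_l\|^2\geq J/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} A. Agrachev and A. Lerario, \emph{Systems of quadratic inequalities}, Proc. London Math. Soc. 105 (2012), 622--660.

\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount, \emph{On the combinatorial complexity of approximating polytopes}, Discrete Comput. Geom. 58 (2017), 849--870.

\bibitem{Att} M. Atteia, \emph{G\'en\'eralisation de la d\'efinition et des propri\'et\'es des ``spline fonctions''}, C. R. Acad. Sci. Paris 260 (1965), 3550--3553.

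\bibitem{Bar} A. I. Barvinok, \emph{Feasibility testing for systems of real quadratic equations}, Discrete Comput. Geom. 10 (1993), 1--13.

\bibitem{Bie} D. Bienstock, \emph{A note on polynomial solvability of the CDT problem}, SIAM J. Optim. 26 (2016), 488--498; arXiv:1406.6429.

\bibitem{Bor} C. Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat. 12 (1974), 239--252.

\bibitem{BE} S. Bubeck and R. Eldan, \emph{The entropic barrier: exponential families, log-concave geometry, and self-concordance}, Math. Oper. Res. 44 (2019), 264--276.

\bibitem{Dud} R. M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory 10 (1974), 227--236.

\bibitem{GMM1} S. Gonzalez Zerbo, A. Maestripieri and F. Mart\'{\i}nez Per\'{\i}a, \emph{Regularization of an indefinite abstract interpolation problem with a quadratic constraint}, arXiv preprint, August 2020.

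\bibitem{GMM2} S. Gonzalez Zerbo, A. Maestripieri and F. Mart\'{\i}nez Per\'{\i}a, \emph{Indefinite abstract splines with a quadratic constraint}, J. Optim. Theory Appl. 186 (2020), 209--225.

\bibitem{GMM3} S. Gonzalez Zerbo, A. Maestripieri and F. Mart\'{\i}nez Per\'{\i}a, \emph{Krein--\v{S}mul'jan theorem revisited}, arXiv:2507.17525.

\bibitem{GP} D. Grigoriev and D. V. Pasechnik, \emph{Polynomial-time computing over quadratic maps I: sampling in real algebraic sets}, Comput. Complexity 14 (2005), 20--52.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, Berlin, 1988.

\bibitem{HK} E. Hazan and T. Koren, \emph{A linear-time algorithm for trust region problems}, Math. Program. 158 (2016), 363--381.

\bibitem{JL} R. Jiang and D. Li, \emph{A linear-time algorithm for generalized trust region subproblems}, SIAM J. Optim. 30 (2020), 915--932.

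\bibitem{KMMM} F. Kangal, K. Meerbergen, E. Mengi and W. Michiels, \emph{A subspace method for large-scale eigenvalue optimization}, SIAM J. Matrix Anal. Appl. 39 (2018), 48--82.

\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski, \emph{Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start}, SIAM J. Matrix Anal. Appl. 13 (1992), 1094--1122.

\bibitem{Mac} A. M. Macbeath, \emph{A theorem on non-homogeneous lattices}, Ann. of Math. 56 (1952), 269--293.

\bibitem{PY} J.-M. Peng and Y.-X. Yuan, \emph{Optimality conditions for the minimization of a quadratic with two quadratic constraints}, SIAM J. Optim. 7 (1997), 579--594.

\bibitem{SNTI} S. Sakaue, Y. Nakatsukasa, A. Takeda and S. Iwata, \emph{Solving generalized CDT problems via two-parameter eigenvalues}, SIAM J. Optim. 26 (2016), 1669--1694.

\bibitem{ST} D. A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM 51 (2004), 385--463.

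\bibitem{WK} A. L. Wang and F. K{\i}l{\i}n\c{c}-Karzan, \emph{The generalized trust region subproblem: solution complexity and convex hull results}, Math. Program. 191 (2022), 445--486.

\end{thebibliography}

\end{document}
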